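# Covering the joint segmentation and appearance energy by submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When two color histograms are fitted together with a binary segmentation, the appearance term of the energy is not submodular. We ask how many submodular functions are needed for their pointwise minimum to approximate this term. One function gives no finite factor. We show that two always give factor 2, and that the worst-case number for factor $1+\varepsilon$ is $\exp\Theta(\varepsilon^2 2^{1/\varepsilon})$, with no dependence on the number of pixels or bins. The functions are explicit and can be minimized by graph cuts. Hence the energy, with nonnegative Potts weights and its usual log-likelihood normalization, has a 2-approximation by two cuts and an efficient polynomial-time approximation scheme. Up to the constant in the exponent, the dependence on $\varepsilon$ is optimal among algorithms that access a general submodular regularizer by evaluating it. Using a recent hardness theorem for graph partitioning, we also show that under the Exponential Time Hypothesis a doubly exponential dependence is necessary even for one-row images with unit weights.

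## 1. Introduction

Methods such as GrabCut [13] choose a segmentation and two color models at the same time. For histogram models, Vicente, Kolmogorov and Rother [20] eliminated the models and obtained an energy of the segmentation alone. Its appearance term is a sum of concave functions, one per color bin, and a convex function of the foreground area. The convex function makes minimization NP-hard. Graph cuts have been applied to this energy in three main ways:

- The appearance term is written as a *minimum* of upper bounds, and the search moves locally among them [13, 17, 19].
- It is bounded *from below* by submodular functions, which sometimes certifies optimality [20].
- It is *replaced* by a different term that one cut can minimize [18].

We know of no worst-case approximation ratio for any of these methods, or for any other polynomial-time method.

This paper asks whether the search in the first approach can be dispensed with. Is there a short list of submodular upper bounds, chosen from the histogram of the image alone, such that one of them is nearly tight at every segmentation? We call such a list a *cover*. One cut per member would then approximate the global minimum, whatever the edge weights and user constraints.

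It is not obvious that the length of the list can be independent of the image. For lists of color models it cannot, even with two colors. With higher-order cliques it can, and we determine the worst-case length $N(\varepsilon)$ for factor $1+\varepsilon$:

$$N(1)=2,\qquad \log N(\varepsilon)=\Theta\big(\varepsilon^2\,2^{1/\varepsilon}\big)\quad(0<\varepsilon\le1).$$

All results concern two labels, histogram models and a nonnegative submodular regularizer.

Sec. 2 defines covers and reviews earlier work. Sec. 3 gives the cover with two members. Sec. 4 proves the upper bound on $N(\varepsilon)$ and derives an approximation scheme. Sec. 5 proves the matching lower bound, which applies to every algorithm that treats the regularizer as a black box. It also gives a conditional lower bound for Potts regularizers.

## 2. Problem formulation

An *image* is a set $V$ of $n$ pixels, partitioned into nonempty bins $V_1,\dots,V_K$ of sizes $n_1\ge\dots\ge n_K$. We identify a labeling $\boldsymbol x\in\{0,1\}^V$ with its foreground set. Let $n_k^s$ count the pixels of $V_k$ with label $s$, and put $n^s=\sum_kn_k^s$, $\alpha_k=n_k^1/n_k$ and $\alpha=n^1/n$. Logarithms are to base 2. The energy is

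$$E(\boldsymbol x)=U(\boldsymbol x)+P(\boldsymbol x),\qquad U(\boldsymbol x)=\min_{\theta^0,\theta^1}\sum_{s,k}-n_k^s\log\theta_k^s, \tag{1}$$

where $\theta^0,\theta^1$ are distributions over the bins. The regularizer $P$ is nonnegative and submodular. The main example is the *Potts* term $\sum_{(p,q)}w_{pq}|x_p-x_q|$ with $w_{pq}\ge0$, on any graph. Some labels may be fixed by the user.

**The appearance term.** Let $g(z)=z\log z$. For a nonnegative vector $v$, let $\Psi(v)=g(\sum_kv_k)-\sum_kg(v_k)$. We write $\psi(u,v)$ when there are two arguments. The function $\Psi$ is nonnegative, nondecreasing, concave and positively homogeneous, and therefore superadditive. In particular,

$$\psi(su,tv)\ge\min\{s,t\}\,\psi(u,v)\qquad(s,t\ge0). \tag{2}$$

Let $H$ be the binary entropy, and recall that $H(\alpha)\ge4\alpha(1-\alpha)$. With $U_0=\Psi(n_1,\dots,n_K)$, the formula of [20] becomes

$$U(\boldsymbol x)=\sum_{s=0,1}\Psi(n_1^s,\dots,n_K^s)=U_0+\sum_kn_kH(\alpha_k)-nH(\alpha). \tag{3}$$

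It follows that

$$U_0-n\le U(\boldsymbol x)\le U_0. \tag{4}$$

Suppose that the bins are partitioned into groups. Let $U^G$ be the appearance term of the subimage formed by group $G$. Let $U^{\rm mer}$ be that of the image in which each group is merged into one bin. The definition of $\Psi$ gives the *grouping identity*

$$U=U^{\rm mer}+\sum_GU^G. \tag{5}$$

**Covers.** A family $\mathcal F$ of submodular functions is a *$\rho$-cover* of an image if

$$U(\boldsymbol x)\le\min_{F\in\mathcal F}F(\boldsymbol x)\le\rho\,U(\boldsymbol x)\qquad\text{for all }\boldsymbol x.$$

Let $N(\varepsilon)$ be the least number such that every image has a $(1+\varepsilon)$-cover of at most that size.

Given a cover, minimize $F+P$ under the user constraints for each $F\in\mathcal F$, and let $\hat{\boldsymbol x}$ be the result with the smallest value. Then

$$E(\hat{\boldsymbol x})\le\rho\,U(\boldsymbol x)+P(\boldsymbol x)\qquad\text{for every feasible }\boldsymbol x. \tag{6}$$

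We call $F$ *cut-representable* if it is a sum of a constant, unary terms, and concave functions of counts $\sum_{p\in C}x_p$ with $C\subseteq V$. Such a function plus a Potts term is minimized by one minimum cut, in a graph of size polynomial in $n$ and the number of terms [8].

Ratios refer to the normalization (1), in which $U$ is a negative log-likelihood. By (4), minimizing $P$ alone is within $n$ bits of optimal, which is already a good ratio when the color entropy $U_0/n$ is large. An upper bound must therefore handle low entropies, and must recover part of the last bit per pixel at intermediate ones.

**Earlier methods.** The dual decomposition of [20] has no finite ratio. Take one row with $m$ pixels of one color followed by $m$ of another, with unit weights and no constraints. The constant labelings are the only minimizers of $\sum_kn_kH(\alpha_k)+P$. They are therefore the only labelings produced by the parametric sweep over multiples of the area. Their energy is $2m$, and the optimum is 1.

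Branch-and-mincut [10] is exact over a discretized set of models, at a cost that can be exponential in $K$. The submodular-supermodular procedure [11] and its refinements [17, 19] guarantee descent. General differences of submodular functions admit no polynomial-time multiplicative approximation [7].

**Related problems.** Approximation algorithms for clustering by entropy impurity, without a regularizer, were given by Laber, Molinaro and Pereira [9] and Cicalese and Laber [3]. The use of (5) to merge rare classes appears there. Enumerating a grid of linear functions is standard in low-rank concave minimization [4], where the grid grows with the range of the data. Our black-box lower bound is built from the hidden-set functions of Svitkina and Fleischer [15].

## 3. A cover with two members

If $K=1$ then $U=0$, so assume $K\ge2$. Separate the largest bin from the others by writing

$$\nu=n_1,\quad m=n-\nu,\quad a=n_1^1,\quad b=n_1^0,\quad A=n^1-a,\quad B=n^0-b,$$

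and put $\psi_0=\psi(\nu,m)$. Define

$$F(\boldsymbol x)=\psi(a,m)+\frac Bm\,\psi_0+\Psi(n_2,\dots,n_K)+\sum_{k\ge2}n_kH(\alpha_k). \tag{7}$$

This function consists of a constant, unary terms and one concave term per bin. It is thus cut-representable, with the same cliques as the subproblem solved in [20].

**Theorem 3.1.** *For every image with at least two bins, $F(\boldsymbol x)$ and $F(\boldsymbol 1-\boldsymbol x)$ form a 2-cover. Hence two minimum cuts give a 2-approximation of (1) for any Potts regularizer and user constraints.*

*Proof.* Let $U'$ be the appearance term of the subimage $V\setminus V_1$. By (5) and (3),

$$U=\psi(a,A)+\psi(b,B)+U',\qquad F=\psi(a,m)+\frac Bm\psi_0+\psi(A,B)+U'.$$

The difference

$$\psi(\nu,B)-\psi(m-B,B)=g(\nu+B)+g(m-B)-g(\nu)-g(m)$$

is convex in $B$. It equals 0 at $B=0$ and $\psi_0$ at $B=m$, so it is at most $B\psi_0/m$. Together with $\psi(a,A)\le\psi(a,m)$ and $\psi(b,B)\le\psi(\nu,B)$, this gives $F\ge U$. Since $U$ is invariant under complementation, the second function is also an upper bound.

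Next we claim that

$$\psi(A,B)\le\psi(\nu,\min\{A,B\})+U'. \tag{8}$$

By symmetry assume $B\le A$. If $A\le\nu$, the claim follows from monotonicity. Otherwise

$$\psi(A,B)-\psi(\nu,B)=\int_\nu^A\log(1+B/u)\,du\le B\log(A/\nu)\le A\log(A/\nu).$$

Every bin has at most $\nu$ pixels, so the foreground alone contributes at least $A\log(A/\nu)$ to $U'$. This proves (8).

Put $\sigma=A/m$. Complementing $\boldsymbol x$ if necessary, we may assume $a\le\sigma\nu$, and we show that then $F\le2U$. By (8), it suffices to prove that for all real $a\in[0,\sigma\nu]$,

$$\varphi(a):=2\psi(a,A)+2\psi(\nu-a,B)-\psi(a,m)\ \ge\ (1-\sigma)\psi_0+\psi(\nu,\min\{A,B\}). \tag{9}$$

At $a=0$ we have $\varphi=2\psi(\nu,B)$, and each term on the right is at most $\psi(\nu,B)$, the first by (2). At $a=\sigma\nu$ we have $\varphi=2\psi_0-\psi(\sigma\nu,m)$. Here (9) follows from superadditivity, which gives

$$\psi(\sigma\nu,m)+\psi(\nu,\sigma m)\le(1+\sigma)\psi_0.$$

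If $A=0$, the interval is a point. If $B=0$, then (9) reads $\psi(a,m)\ge0$. So let $A,B>0$, and consider an interior point at which

$$\varphi'(a)=2\log(1+A/a)-\log(1+m/a)-2\log(1+B/b)=0,\qquad b=\nu-a.$$

Then $(1+A/a)^2>1+m/a$, so $a(m-2A)<A^2\le Am$. The inequality $a(m-2A)<Am$ is equivalent to $m/(a+m)<2A/(a+A)$. Therefore

$$(\ln2)\,\varphi''(a)=\frac m{a(a+m)}-\frac{2A}{a(a+A)}-\frac{2B}{b(b+B)}<0.$$

Thus $\varphi$ has no interior minimum, and (9) follows from the two endpoint cases. □

**Smaller covers.** One function gives no finite factor. For two pixels of different colors, it would vanish on both singletons and be positive on $\emptyset$ and $V$, contradicting submodularity. Hence $N(1)=2$.

Two functions cannot give a factor below 1.68. For three pixels of different colors, $U=3\log3$ on $\emptyset$ and $V$, and $U=2$ on the other six sets. One member of the cover is at most $2\rho$ on three of those six, and two of the three have equal size. Submodularity on that pair gives $4\rho\ge2+3\log3$.

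**Color models do not suffice.** Each pair $(\theta^0,\theta^1)$ gives a unary upper bound on $U$, but no bounded number of these gives a finite factor $\rho$. Take two bins of size $m$. Let the foreground consist of the second bin and $m/y$ pixels of the first, so that $U=\psi(m/y,m)$. A model within factor $\rho$ at this labeling satisfies

$$2^{-\rho\psi(1,y)}\le\theta_1^1\le\log\frac1{1-\theta_1^1}\le\rho\,\psi(1/y,1).$$

The outer bounds are positive and tend to 0 as $y\to\infty$. So arbitrarily many integers $y$ give pairwise disjoint intervals for $\theta_1^1$, and we can take $m$ divisible by all of them.

## 4. Approximation via a bounded number of cuts

**Theorem 4.1.** *For $0<\varepsilon\le1$, every image has an explicit $(1+\varepsilon)$-cover by $\exp O(\varepsilon^22^{1/\varepsilon})$ cut-representable functions.*

The proof treats frequent colors accurately and rare colors only roughly. We develop the two constructions separately.

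### 4.1. Accurate covers for few bins

**Lemma 4.2.** *For $0<\delta\le1$, an image with $K$ bins has a $(1+\delta)$-cover by $\exp O(K\log(2/\delta))$ cut-representable functions.*

*Proof.* By repeated use of (5), $U$ is the sum over $k<K$ of the appearance terms of the two-bin images $(V_k,\ V_{k+1}\cup\dots\cup V_K)$. If each summand has a cover, then the sums of one member from each form a cover of $U$. So it suffices to cover a two-bin image with $O(\delta^{-8})$ functions.

We use the notation of sec. 3, so that $\nu\ge m$ and $U=\psi(a,A)+\psi(b,B)$. Put $s=a/\nu$ and $t=A/m$.

The function $\psi(a,m)+\psi(\nu,B)$ is a cut-representable upper bound on $U$. By (2),

$$U\ge t\,\psi(a,m)+(1-s)\,\psi(\nu,B).$$

So this bound is within factor $1+\delta$ whenever $t-s\ge1/(1+\delta)$. Its value at $\boldsymbol 1-\boldsymbol x$ handles the case $s-t\ge1/(1+\delta)$. For every other labeling, (2) gives

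$$U\ge(1-|s-t|)\,\psi_0\ge\delta\psi_0/2. \tag{10}$$

For these labelings we use color models. For $q>0$, define $p(q)$ by $2^{-p(q)}+2^{-q}=1$, and let $L_q(u,v)=p(q)u+qv$. Gibbs' inequality gives $L_q\ge\psi$. Set

$$\eta=\delta^2/4,\qquad\tau=\eta\psi_0/m,\qquad M=\lceil\eta^{-2}\rceil,\qquad Q=M\tau.$$

We claim that for each $(u,v)\in[0,\nu]\times[0,m]$, some $q\in\{\tau,2\tau,\dots,Q\}$ satisfies

$$L_q(u,v)\le\psi(u,v)+\eta\psi_0. \tag{11}$$

Since $\psi_0/m\ge\log(1+\nu/m)$, we have $2^Q\ge(1+\nu/m)^{1/\eta}\ge1+\nu/(\eta m)$. Using $\psi_0\ge\psi(m,m)=2m$, we get

$$p(Q)\,\nu=\nu\log\Big(1+\frac1{2^Q-1}\Big)\le2\eta m\le\eta\psi_0.$$

If $v=0$, the choice $q=Q$ therefore works. Otherwise put $q^*=\log(1+u/v)$. Then $\psi(u,v)=p(q^*)u+q^*v$, where the first term is 0 if $u=0$. If $q^*>Q$, the choice $q=Q$ works again. If $q^*\le Q$, take the least grid point $q\ge q^*$. This does not increase the first term, and increases the second by at most $\tau m=\eta\psi_0$. So (11) holds.

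Add the $M^2$ functions $L_q(a,A)+L_{q'}(b,B)$ to the family. At every labeling, one of them exceeds $U$ by at most $\delta^2\psi_0/2$. Under (10), this is at most $\delta U$. □

### 4.2. Rough bounds for many bins

By (4), the constant $U_0$ overestimates $U$ by at most one bit per pixel. The next lemma saves a fraction $\gamma$ of that bit at a rate *quadratic* in $\gamma$. This is the source of the factor $\varepsilon^2$.

**Lemma 4.3.** *Let $0<\gamma\le1/8$. An image with $n$ pixels and $K$ bins has a family $\mathcal F$ of cut-representable functions with*

$$\log|\mathcal F|\le128\gamma^2K+\gamma^{-2},\qquad U\le\min_{F\in\mathcal F}F\le U+(1-\gamma)n.$$

*Proof.* Put $v_k=n_k(\alpha_k-\alpha)$, which is linear in $\boldsymbol x$. For $z\in\{-1,1\}^K$, define the cut-representable function

$$F_z(\boldsymbol x)=U_0+\sum_kn_kH(\alpha_k)-2\langle z,v\rangle.$$

We have

$$2\|v\|_1\le2\sum_p|x_p-\alpha|=4n\alpha(1-\alpha)\le nH(\alpha).$$

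So by (3),

$$0\le F_z-U\le n-2\langle z,v\rangle. \tag{12}$$

We choose the vectors $z$ as in the Gale–Berlekamp switching game [1]. Let $d=\lfloor1/(64\gamma^2)\rfloor$ and $r=\lceil K/d\rceil$. Arrange the bins in an $r\times d$ array, padding $v$ with zeros. Use the sign vectors $z_{ij}=s_it_j$ with $s\in\{-1,1\}^r$ and $t\in\{-1,1\}^d$. The family consists of these $F_z$ and the constant $U_0$. Since $d\ge1/(128\gamma^2)$,

$$\log|\mathcal F|\le r+d+1\le128\gamma^2K+\gamma^{-2}.$$

Khintchine's inequality [16] states that $\mathbb E|\sum_jt_jc_j|\ge\|c\|_2/\sqrt2$ for independent uniform signs $t_j$. Apply it to each row, and choose $s$ optimally for each $t$. This gives

$$\max_z\langle z,v\rangle\ge\mathbb E_t\sum_i\Big|\sum_jt_jv_{ij}\Big|\ge\frac{\|v\|_1}{\sqrt{2d}}\ge5\gamma\|v\|_1.$$

If $\|v\|_1\ge n/10$, the required bound follows from (12).

Otherwise we use the constant. Concavity and symmetry of $H$ imply $|H(y)-H(y')|\le H(|y-y'|)$. By (3) and Jensen's inequality,

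$$U_0-U\le\sum_kn_kH(|\alpha_k-\alpha|)\le nH(\|v\|_1/n)\le nH(1/10)<n/2.\qquad\square$$

### 4.3. Combining the constructions

A rare color is expensive under every segmentation. This pays for the error in lemma 4.3.

**Lemma 4.4.** *Every labeling satisfies $U(\boldsymbol x)\ge\sum_{k\ge2}n_k\log(k/2)$.*

*Proof.* Assume $K\ge2$, and delete $n_1-n_2$ pixels from $V_1$. By monotonicity of $\Psi$, this does not increase $U$. The new sizes satisfy $n'\ge2n'_1$, and $n'\ge kn'_k$ for all $k$. By (4), $U\ge\sum_kn'_k\log(n'/(2n'_k))$, which gives the claim. □

*Proof of theorem 4.1.* We may assume that $\varepsilon$ is below a small absolute constant. Put

$$\varepsilon'=\varepsilon-\varepsilon^2,\qquad J=\lceil1/\varepsilon'\rceil+1,\qquad I=\lceil3\log(1/\varepsilon)\rceil.$$

Then $I<J$, $\varepsilon I\le1/8$ and $2^J\le16\cdot2^{1/\varepsilon}$. Group the bins by rank, ignoring empty groups:

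- Each bin with $k\le2^{J-I}$ forms a group by itself.
- For $1\le i\le I$, the group $G_i$ contains the bins with $2^{J-i}<k\le2^{J-i+1}$.
- The group $G_0$ contains the bins with $k>2^J$.

Let $m_i$ be the number of pixels in $G_i$. Singleton groups contribute nothing to (5), so $U=U^{\rm mer}+\sum_{i=0}^IU^{G_i}$.

Cover $U^{\rm mer}$ by lemma 4.2 with $\delta=\varepsilon^2$. For $i\ge1$, bound $U^{G_i}$ by lemma 4.3 with $\gamma=\varepsilon i$. Bound $U^{G_0}$ by the constant from (4). Let $\mathcal F$ consist of all sums of one function from each of these families.

Every member of $\mathcal F$ is at least $U$. At each labeling, some member exceeds $U$ by at most

$$\varepsilon^2U^{\rm mer}+\sum_{i=0}^I(1-\varepsilon i)\,m_i.$$

For $k\in G_i$ we have $\varepsilon'\log(k/2)\ge\varepsilon'(J-1-i)\ge1-\varepsilon i$. By lemma 4.4, the sum over $i$ is therefore at most $\varepsilon'U$. The total error is at most $\varepsilon U$.

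The merged image has at most $2^{J-I}+I+1=O(\varepsilon^32^{1/\varepsilon})$ bins, and $G_i$ has at most $2^{J-i}$ bins. Hence

$$\log|\mathcal F|\le O\big(\varepsilon^32^{1/\varepsilon}\log(1/\varepsilon)\big)+\sum_{i\ge1}\Big(128\,\varepsilon^2i^22^{J-i}+\frac1{\varepsilon^2i^2}\Big)=O(\varepsilon^22^{1/\varepsilon}).\qquad\square$$

**Corollary 4.5.** *For rational nonnegative Potts weights on any graph, and any user constraints, a $(1+\varepsilon)$-approximate minimizer of (1) can be found deterministically in time $\exp O(\varepsilon^22^{1/\varepsilon})$ times a fixed polynomial in the input size. For a general nonnegative submodular $P$, it can be found with $\exp O(\varepsilon^22^{1/\varepsilon})\cdot n^{O(1)}$ evaluations of $P$.*

*Proof.* Apply (6), using minimum cuts in the first case and submodular minimization [14] in the second.

In the first case the capacities involve logarithms and must be rounded. Assume $K\ge2$. At most two labelings have $U=0$, and we test these directly. All others have $U\ge\psi(1,1)=2$. Computing cut values to absolute error $\varepsilon^2$ thus adds $O(\varepsilon^2)$ to the ratio. Decreasing $\varepsilon$ by $O(\varepsilon^2)$ compensates for this, and changes $\varepsilon^22^{1/\varepsilon}$ by a constant factor. □

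## 5. Lower bounds

### 5.1. General submodular regularizers

We first show that the quadratic rate in lemma 4.3 cannot be improved by any algorithm, whether or not it uses a cover.

**Theorem 5.1.** *Let $n$ be even and $0<\gamma<1$, and let the image have $n$ pixels of distinct colors. Consider a randomized algorithm that accesses $P$ only through at most $\frac13e^{\gamma^2n/338}-1$ evaluations. There is a nonnegative submodular $P$ for which*

$$\min E\le n\log n-(1-\gamma)n,$$

*while with probability at least $2/3$ the output has energy $n\log n$.*

*Proof.* Put $\phi(s)=nH(s/n)$ and $P_0(S)=\phi(|S|)$. By (3), $U+P_0$ is identically $n\log n$. We hide a better segmentation in $P_0$.

For $0<t<n$, let $c_t=2\phi(t)-\phi(t-1)-\phi(t+1)\ge0$. Comparing second differences and endpoint values gives

$$\phi(s)=\sum_{t=1}^{n-1}c_t\big(\min\{s,t\}-st/n\big).$$

Write $\tilde t=\min\{t,n-t\}$. The inequality $\ln(1+y)\le y$ gives $g(t+1)-2g(t)+g(t-1)\le3/t$, so $c_t\le6/\tilde t$.

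Set $T=\gamma^2n/676$ and $\mu_t=\sqrt{T\tilde t}+T/2$. For a set $R$ of $n/2$ pixels, define

$$P_R(S)=\sum_{t=1}^{n-1}c_t\Big(\min\big\{|S|,\ t,\ |S\setminus R|+t/2+\mu_t\big\}-|S|\,t/n\Big).$$

Each minimum is the truncation at $t$ of the monotone submodular function $|S\setminus R|+\min\{|S\cap R|,\ t/2+\mu_t\}$. Hence $P_R$ is submodular. It is nonnegative, because each of the three arguments is at least $|S|t/n$. For the third, note that $t/2=|R|t/n$.

At $S=R$,

$$P_R(R)=\sum_tc_t\min\{\tilde t/2,\mu_t\}\le\sum_t\frac6{\tilde t}\cdot\frac32\sqrt{T\tilde t}\le26\sqrt{Tn}=\gamma n.$$

Since $U(R)=n\log n-n$, the minimum energy is as claimed.

Now fix a set $S$ of size $s$, and choose $R$ uniformly at random. If $P_R(S)\ne P_0(S)$, then for some $t$,

$$|S\setminus R|<\min\{s,t\}-t/2-\mu_t=s/2-\big(\mu_t+|s-t|/2\big).$$

We also have

$$\sqrt{T\tilde s}\le\sqrt{T\tilde t}+\sqrt{T|s-t|}\le\mu_t+|s-t|/2.$$

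So a discrepancy requires $|S\setminus R|<s/2-\sqrt{T\tilde s}$. This is impossible if $\tilde s=0$. Otherwise apply Hoeffding's inequality for sampling without replacement [5] to the smaller of $S$ and its complement. It bounds the probability of a deviation $u$ in a given direction by $e^{-2u^2/\tilde s}$, which here is $e^{-2T}$.

Fix the random bits of the algorithm and run it on $P_0$. Its queries and its output comprise at most $e^{2T}/3$ sets. With probability at least $2/3$ over $R$, the functions $P_R$ and $P_0$ agree on all of them. In that case the run on $P_R$ is identical, and its output has energy $n\log n$. Averaging over the random bits yields one set $R$ with the stated property. □

**Corollary 5.2.** *Let $0<\varepsilon<1$. An algorithm that achieves ratio $1+\varepsilon$ with probability at least $1/2$ for every nonnegative submodular $P$ needs more than*

$$\tfrac13\exp\big(\varepsilon^22^{1/\varepsilon}/2704\big)-1$$

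*evaluations of $P$ on some image with at most $2^{1/\varepsilon}$ pixels. Moreover, $\log N(\varepsilon)=\Theta(\varepsilon^22^{1/\varepsilon})$.*

*Proof.* Let $n$ be the largest even integer not exceeding $2^{1/\varepsilon}$, so that $n\ge2^{1/\varepsilon}/2$. Take $\gamma=\varepsilon/2$. Since $\varepsilon\log n\le1$,

$$(1+\varepsilon)\big(n\log n-(1-\gamma)n\big)\le n\log n-(\varepsilon-\varepsilon^2)n/2<n\log n.$$

The first claim follows from theorem 5.1.

A cover does not depend on $P$. By (6) and [14], it gives an algorithm using $N(\varepsilon)\,n^{O(1)}=N(\varepsilon)\,2^{O(1/\varepsilon)}$ evaluations. This proves the lower bound on $N(\varepsilon)$ for small $\varepsilon$. For the remaining values it follows from $N(\varepsilon)\ge2$. The upper bound is theorem 4.1. □

### 5.2. Potts regularizers

The regularizers above are not pairwise, and an algorithm for Potts terms can inspect the weights. Even so, the double exponential remains. The Exponential Time Hypothesis (ETH) [6] asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

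**Theorem 5.3.** *Consider images consisting of one row, with unit Potts weights between consecutive pixels, no user constraints and arbitrarily many bins. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm achieves ratio $1+\varepsilon$ for all $\varepsilon$ in time $2^{O(1/\varepsilon)}n^{O(1)}$. Under ETH, none does so in time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$.*

The proof is in the Appendix. It writes an Euler tour of a graph as a sequence of colors, and relies on the recent hardness results in [2, 12]. No other result of this paper uses them.

## 6. Conclusions and future work

For two labels and histogram models, the joint energy can be approximated to any fixed accuracy with a number of cuts that does not depend on the image. Two cuts give factor 2. For factor $1+\varepsilon$, the smallest covers have worst-case size $\exp\Theta(\varepsilon^22^{1/\varepsilon})$.

These are worst-case results, and we have run no experiments. The scheme of sec. 4 is not practical, and sec. 5 shows that its growth in $\varepsilon$ cannot be avoided in general.

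Two gaps remain. The best factor for two functions lies between 1.68 and 2. For Potts terms we have shown that the running time is doubly exponential in $\Theta(1/\varepsilon)$ under ETH, but we have not determined the constant in that exponent.

## Appendix: Proof of theorem 5.3

We use the following result of Bonnet [2, Lemmas 3 and 4], which builds on [12]. The edge count is stated at the end of the proof of Lemma 4 there. The bisection is the middle prefix of the leaf order of the tree in that lemma, as in [2, sec. 6]. We write $\partial S$ for the set of edges leaving $S$.

*There is an integer $\beta\ge1$ with the following property. For every fixed integer $\kappa\ge1$, there are an integer $D\ge1$ and a polynomial-time map from 3-CNF formulas to loopless multigraphs with $K\ge2$ vertices and $e\le DK^2$ edges, such that:*

- *if the formula is satisfiable, some set $S$ of $\lfloor K/2\rfloor$ vertices has $|\partial S|\le\beta K^2$;*
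- *otherwise every set $S$ has $|\partial S|\ge\kappa|S|(K-|S|)$.*

Fix $\kappa=22\beta$ and put $\Lambda=100\beta D^2$. We may assume $K\ge\Lambda$, since smaller graphs can be handled by enumeration. We may also assume that the graph is connected, since otherwise the formula is satisfiable.

**The image.** Double every edge and take an Euler tour. It visits each vertex $k$ exactly $d_k$ times, where $d_k$ is its original degree. Write the visits in a row, using one pixel of color $k$ for each visit to $k$. For each $k$, lengthen one of these pixels into a run by adding $\Lambda K$ copies. Then

$$n_k=d_k+\Lambda K,\qquad\Lambda K^2\le n\le2\Lambda K^2.$$

For a vertex set $S$, let $\boldsymbol x^S$ be the labeling whose foreground consists of the bins in $S$, and let $n_S$ be its area. The row omits one step of the closed tour, so

$$2|\partial S|-1\le P(\boldsymbol x^S)\le2|\partial S|. \tag{13}$$

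Since $\sum_{k\in S}d_k$ lies in $[0,2e]$, we also have

$$\big|(n_S-n/2)-\Lambda K(|S|-K/2)\big|\le e\le DK^2. \tag{14}$$

By (3), the excess $\Delta(\boldsymbol x)=E(\boldsymbol x)-U_0+n$ is a sum of nonnegative terms:

$$\Delta(\boldsymbol x)=\sum_kn_kH(\alpha_k)+n\big(1-H(\alpha)\big)+P(\boldsymbol x).$$

We use $2\xi^2\le1-H(\frac12+\xi)\le4\xi^2$, where the first inequality follows from Pinsker's.

**Satisfiable formulas.** Take the promised set $S$. By (14),

$$|n_S-n/2|\le\Lambda K/2+DK^2\le\tfrac32DK^2.$$

Together with (13), this gives

$$\Delta(\boldsymbol x^S)\le9D^2K^2/\Lambda+2\beta K^2\le3\beta K^2.$$

**Unsatisfiable formulas.** Suppose that some labeling has $\Delta(\boldsymbol x)\le4\beta K^2$. Round each bin to its majority label. Let $\boldsymbol x^S$ be the result and $j$ the number of pixels changed.

Since $H(y)\ge2\min\{y,1-y\}$, the first term of $\Delta$ is at least $2j$. Hence $j\le2\beta K^2$. The second term gives

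$$|n^1-n/2|\le\sqrt{2\beta K^2n}\le2\sqrt{\beta\Lambda}\,K^2.$$

Combining $|n_S-n^1|\le j$ with (14), we get

$$\big||S|-K/2\big|\le K\Big(2\sqrt{\beta/\Lambda}+\frac{2\beta+D}\Lambda\Big)\le\frac K4.$$

Therefore $|\partial S|\ge3\kappa K^2/16>4\beta K^2$. Changing one pixel changes $P$ by at most 2, so by (13),

$$\Delta(\boldsymbol x)\ge2j+P(\boldsymbol x)\ge P(\boldsymbol x^S)\ge|\partial S|>4\beta K^2.$$

This is a contradiction, so every labeling has $\Delta>4\beta K^2$.

**The running time.** A constant labeling shows that $\min E\le U_0\le2\Lambda K^2\log K$. Take $\varepsilon=\beta/(4\Lambda\lceil\log K\rceil)$. A $(1+\varepsilon)$-approximation then has additive error at most $\beta K^2/2$, and so distinguishes the two cases.

Here $1/\varepsilon=O(\log K)$, and $K$ and $n$ are polynomial in the length of the formula. Running time $2^{O(1/\varepsilon)}n^{O(1)}$ would therefore decide 3-SAT in polynomial time. Running time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$ would decide it in time $2^{v^{o(1)}}$ on $v$ variables, contradicting ETH. □
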